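# A sharp error bound for sets of short labeling rules under bounded feature dependence

Claude

*Autonomous unpublished manuscript*

**Abstract** Rule-based data labeling evaluates rules one at a time and then applies them together. This paper asks how much accuracy survives the second step. Without assumptions, almost none need survive. We consider rules that are conjunctions of at most $w$ conditions, such as keywords or keyword pairs, and assume that the other features change the probability of a condition by at most a factor $K$. The true labels are arbitrary. If every rule has error rate at most $\tau$, we prove that the worst-case error rate of the rule set is
$$(1+o(1))\,\tau\,\frac{(K\ln(1/\tau))^w}{w!}$$
for fixed $w$ and $K$ as $\tau\to0$. The upper bound does not depend on the number of rules, the vocabulary size or the keyword frequencies. We give two consequences under the same assumptions. The maximum-accuracy estimate of CrowdGame is not conservative, but its square root bounds the true error up to logarithmic factors. When all rules assign the same label, a greedy algorithm that uses the labels only through per-rule error rates minimizes the true loss within a polylogarithmic factor.

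**Keywords** Data labeling · Labeling rules · Rule accuracy · Set-pair inequalities

## 1 Introduction

Labeling rules make large labeled datasets affordable. A keyword such as `husband` labels many sentences in relation extraction, and a pair of brand names rejects many record pairs in entity matching. Because automatically generated rules are unreliable, they must be screened before use.

Yang et al. [17] screen them with a crowdsourcing game, CrowdGame. It estimates the accuracy of each rule, discards the rules below a cut-off, and applies the rest together. A tuple covered by several rules is credited with the highest of their accuracies, a choice that they describe as conservative. This raises a question that remains even when the crowd measures every accuracy exactly: *if each rule is accurate, how accurate is the rule set?*

**Example 1** Take 999 keywords, each defining a rule with label $-1$. Suppose that 999 tuples contain all the keywords and have true label $-1$. For each keyword, one further tuple contains only that keyword and has true label $+1$. Every rule has accuracy 99.9%, yet the rule set mislabels half of the data. The rules share their correct tuples, while their mistakes add up.

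The keywords in this example are almost perfectly correlated. We study what happens when their dependence is bounded. There are three challenges. First, we want no model of the labels, so the mistakes may lie exactly where the rules overlap least. Second, there are many candidate rules and keywords are rare, so a useful bound cannot grow with the number of rules or with inverse keyword frequencies. Third, finding the exact constant requires counting heavily overlapping rules almost without loss. We do this by combining a deletion inequality for random sets with the skew Bollobás theorem.

Our contributions concern rules with at most $w$ conditions on $K$-dependent features (Definition 2).

(1) We determine the worst-case error rate of a rule set, including the leading constant, for fixed $w,K$ and small per-rule error $\tau$ (Theorem 2). We also give a nonasymptotic bound. For independent features and $w\to\infty$, it locates a sharp transition at $\ln(1/\tau)=w$.

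(2) We prove an asymptotically sharp bound on rule overlap (Theorem 1), which yields a sharp pruning theorem (Corollary 1). The closest earlier result, the decision list compression theorem of Lovett, Wu and Zhang [14], is for uniform bits and is sharp only up to a constant in the exponent.

(3) We show that the maximum-accuracy estimate can be quadratically smaller than the true error, and no smaller up to logarithmic factors (Theorem 3).

(4) For rules with a common label, we give a rule generation algorithm with a guarantee on the true loss that is independent of the number of candidates (Theorem 4).

All proofs are in Appendix A. The paper is theoretical and reports no experiments.

## 2 Problem formulation

### 2.1 Rules and rule lists

A tuple is a random pair $(x,y)$, where $x=(x_1,\dots,x_d)$ has finitely many values and $y$ is the true label. We assume nothing about the distribution of $y$ given $x$. A *literal* is a condition $x_j=a$.

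**Definition 1 (Rule)** A rule $r$ of width at most $w$ is a set of at most $w$ literals on distinct features, together with a label. It covers $x$ if all its literals hold. Its *coverage* $c(r)>0$ is the probability of this event. Its *error rate* $\tau(r)$ is the probability that its label differs from $y$, given that it covers $x$.

Keyword rules have $w=1$. A blocking rule that requires one keyword in the first record and another in the second has $w=2$.

A list $\mathcal R=(r_1,\dots,r_n)$ labels each tuple by the first rule that covers it. This includes both settings of [17]: the order is irrelevant when all rules have the same label, and otherwise the rules are sorted by accuracy. Let $\mathrm{Cov}(\mathcal R)$ be the probability that a tuple is covered, and $\mathrm{Err}(\mathcal R)$ the probability that it is covered and mislabeled. We write $c_i=c(r_i)$ and $\tau_i=\tau(r_i)$.

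### 2.2 Feature dependence

**Definition 2 ($K$-dependence)** The features are $K$-dependent if every literal $\ell=(x_j=a)$ used by a rule has a number $p_\ell>0$ such that, almost surely,
$$p_\ell\le P(x_j=a\mid\text{all other features})\le Kp_\ell .$$

Independent features have $K=1$, whatever their frequencies. A mixture of topics, each with independent keywords, is $K$-dependent if each keyword's frequency varies across topics by at most a factor $K$. A model $P(x)\propto\exp(\sum_jh_jx_j+\sum_{j<k}J_{jk}x_jx_k)$ on $\{0,1\}^d$, with $J$ symmetric, is $K$-dependent if $\sum_{k\ne j}|J_{jk}|\le\ln K$ for every $j$. The assumption concerns the population of unlabeled tuples. The empirical distribution of a finite sample usually does not satisfy it.

**Definition 3 (Worst-case error rate)** For $0<\tau<1$, let $F_{w,K}(\tau)$ be the supremum of $\mathrm{Err}(\mathcal R)/\mathrm{Cov}(\mathcal R)$. It is taken over all $d$, all tuple distributions with $K$-dependent features, and all nonempty lists of rules of width at most $w$ and error rate at most $\tau$.

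Our problem is to determine $F_{w,K}$.

## 3 Rule overlap

### 3.1 From accuracy to overlap

The *freshness* of rule $r_i$ is
$$\delta_i=P(\text{no earlier rule covers }x\mid r_i\text{ covers }x).$$
Thus $r_i$ labels a fraction $c_i\delta_i$ of all tuples. Freshness can be measured without labels.

**Lemma 1** *For every distribution and every list, $\mathrm{Err}(\mathcal R)\le\sum_ic_i\min\{\delta_i,\tau_i\}$.*

The lemma also applies to a finite table, where it gives a computable certificate. It reduces our problem to bounding the total coverage of the rules that are not almost redundant.

**Theorem 1** *Let $\mathcal R$ be a list of rules of width at most $w$ on $K$-dependent features.*

*(a) For every $0<\beta\le1$,*
$$\sum_ic_i\,\delta_i^{\beta}\le(K/\beta)^w\,\mathrm{Cov}(\mathcal R).$$

*(b) As $L\to\infty$, with an implied constant depending only on $w$,*
$$\sum_{i:\ \delta_i\ge e^{-L}}c_i\le\bigl(1+O(L^{-1/3})\bigr)\frac{(KL)^w}{w!}\,\mathrm{Cov}(\mathcal R).$$

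### 3.2 Thinning and deletion

The proof first replaces the features by independent ones. For $0<\beta\le1$, let $Y_\beta$ be a random set of literals with at most one literal per feature. Independently for each feature, it contains a literal $\ell$ of that feature with probability $\beta p_\ell$. Put $Y=Y_1$ and $p(S)=\prod_{\ell\in S}p_\ell$.

Let $Y^i_\beta$ be the part of $Y_\beta$ on the features not used by $r_i$. Let $\mathcal D_i$ be the family of sets $Z$ of literals on these features such that $Z\cup r_i$ contains no earlier rule. This family is closed under taking subsets.

**Lemma 2** *Assume $K$-dependence.*

*(a) If $S$ and $T$ are sets of literals on disjoint features and $P(T)>0$, then $P(S\mid T)\le K^{|S|}p(S)$.*

*(b) $\delta_i\le P(Y^i\in\mathcal D_i)$.*

*(c) $P(Y_\beta\text{ contains a rule of }\mathcal R)\le\mathrm{Cov}(\mathcal R)$.*

**Lemma 3** *Let $\mathcal D$ be closed under subsets, with $q=P(Y\in\mathcal D)>0$. Let $h(Z)$ be the least number of literals whose deletion puts $Z$ in $\mathcal D$.*

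*(a) $P(Y_\beta\in\mathcal D)\ge q^\beta$ for $0<\beta\le1$.*

*(b) Let $0<\eta<1$, $s=\ln(1/\eta)$ and $\beta=\dfrac{\eta(1-\eta)}{s(e^\eta-1)}$. Then $\beta\le1$ and $\mathbb E\,e^{\eta h(Y_\beta)}\le q^{-\eta/s}$.*

Part (a) is a known form of the inequalities in [4,8]. It implies Theorem 1(a), because only one rule can be the first one contained in $Y_\beta$.

Counting one rule per sample loses a factor of about $\sqrt{2\pi w}$. To remove the loss, we take a denser sample and count every rule that can be *made* first by deleting $b$ literals. The skew Bollobás theorem allows at most $\binom{w+b}{w}$ such rules. Lemma 3(b) shows that $b\approx\beta L$ deletions almost always suffice for a rule of freshness $e^{-L}$. The resulting bound is $\beta^{-w}\binom{w+b}{w}\approx L^w/w!$.

## 4 Accuracy of a rule set

### 4.1 The worst-case error rate

**Theorem 2** *Let $L=\ln(1/\tau)$.*

*(a) For all $w\ge1$, $K\ge1$ and $L\ge w$,*
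$$\tau\,\frac{L^w}{w!}\le F_{w,K}(\tau)\le\tau\Bigl(\frac{eKL}{w}\Bigr)^w .$$

*(b) For fixed $w$ and $K$, as $\tau\to0$,*
$$F_{w,K}(\tau)=\bigl(1+O(L^{-1/3})\bigr)\,\tau\,\frac{(KL)^w}{w!}.$$

*(c) For fixed $a>0$, as $w\to\infty$, $F_{w,1}(e^{-aw})$ tends to $0$ if $a>1$ and to $1$ if $a<1$.*

For $K=1$, the two sides of (a) differ by a factor of at most $e\sqrt w$.

**Example 2** Take many rare independent keywords, with about $L$ present in an average tuple. Let every pair of keywords be a rule with label $-1$. Let the true label be $+1$ exactly when two keywords are present. A rule errs only when no third keyword occurs, which has conditional probability about $e^{-L}$. The rule set errs on a fraction of about $e^{-L}L^2/2$ of all tuples.

Rules of accuracy 99.9% can therefore mislabel more than 2.3% of the data. By Theorem 2(a), no such family of width-two rules on independent features mislabels more than 8.9% of the tuples that it covers.

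Theorem 2(b) also gives the correct cut-off. To guarantee a small error rate $\rho$ for every list of accepted rules, the largest admissible per-rule error rate is $(1+o(1))\,w!\,\rho/(K\ln(1/\rho))^w$.

The same constant governs how far a list can be pruned.

**Corollary 1** *Fix $w$ and $K$, and let $\varepsilon\to0$. Every list $\mathcal R$ of rules of width at most $w$ on $K$-dependent features has a sublist $\mathcal R'$ with $\mathrm{Cov}(\mathcal R')\ge(1-\varepsilon)\mathrm{Cov}(\mathcal R)$ and*
$$\sum_{r\in\mathcal R'}c(r)\le(1+o(1))\frac{(K\ln(1/\varepsilon))^w}{w!}\,\mathrm{Cov}(\mathcal R).$$
*The leading constant cannot be reduced.*

### 4.2 The maximum-accuracy estimate

Sort the rules by increasing error rate. With exact accuracies, the error term of CrowdGame's estimated loss, per tuple, is
$$\widehat{\mathrm{Err}}(\mathcal R)=\sum_ic_i\,\delta_i\,\tau_i .$$
It has a product where the valid bound of Lemma 1 has a minimum.

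**Theorem 3** *Let the rules have width at most $w$ on $K$-dependent features, and suppose that $\widehat{\mathrm{Err}}(\mathcal R)=\varepsilon\in(0,1/e]$. Then*
$$\mathrm{Err}(\mathcal R)\le2\sqrt{e\,\varepsilon\,(K\ln(1/\varepsilon))^w}.$$
*For every such $\varepsilon$, there are two single-keyword rules on independent features with $\widehat{\mathrm{Err}}=\varepsilon$ and $\mathrm{Err}=\sqrt{\varepsilon/2}$.*

## 5 Rule generation from per-rule accuracies

In this section all candidates assign the same label. The rule generation problem of [17] is to minimize the loss
$$\Phi(\mathcal R)=\gamma\,(1-\mathrm{Cov}(\mathcal R))+(1-\gamma)\,\mathrm{Err}(\mathcal R).$$
We take $0<\gamma\le1/2$ and put $\rho=\gamma/(1-\gamma)\le1$.

Replacing $\mathrm{Err}$ by $\widehat{\mathrm{Err}}$ can be harmful. Consider Example 2 with $\tau=\gamma=0.001$, the value of $\gamma$ used for entity matching in [17]. The estimated loss is minimized by taking all the rules. Their true loss is more than 23 times that of taking no rule.

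Algorithm 1 instead charges a rule for all its mistakes and credits it only for new coverage. It is the usual greedy method for weighted covering [5]. We treat coverage probabilities, which need no labels, as known.

> **Algorithm 1: GreedyGen**
> **Input:** candidate rules, error estimates $\bar\tau(r)$, and $\rho$
> 1. Set $\mathcal R\leftarrow\emptyset$ and $\mathrm{cost}(r)\leftarrow c(r)\bar\tau(r)$.
> 2. Let $\mathrm{gain}(r)=\mathrm{Cov}(\mathcal R\cup\{r\})-\mathrm{Cov}(\mathcal R)$.
> 3. If $\mathrm{cost}(r)\ge\rho\cdot\mathrm{gain}(r)$ for every candidate, return $\mathcal R$.
> 4. Among the rules of positive gain, add one minimizing $\mathrm{cost}(r)/\mathrm{gain}(r)$. Go to step 2.

**Theorem 4** *Let the candidates have a common label and width at most $w$, on $K$-dependent features. Let $0<\gamma\le1/2$ and $0<\varepsilon\le1/e$, and suppose that $\tau(r)\le\bar\tau(r)\le2\tau(r)+\varepsilon$ for every candidate. For every candidate subset $\mathcal R^*$ with $\mathrm{Err}(\mathcal R^*)\le\varepsilon$, the output of Algorithm 1 satisfies*
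$$\Phi(\mathcal R)\le\gamma\,(1-\mathrm{Cov}(\mathcal R^*))+37\,(3wK)^w\,\varepsilon\ln^{w+1}(1/\varepsilon).$$

With exact error rates and optimal loss $0<\mathrm{OPT}\le1/(2e)$, we may take $\varepsilon=2\,\mathrm{OPT}$. For fixed $w$ and $K$, the approximation ratio is then $O(\ln^{w+1}(1/\mathrm{OPT}))$.

**Remarks** First, with $n$ candidates, a Chernoff bound gives suitable estimates with high probability from $O(\varepsilon^{-1}\log n)$ correctly answered random tuple checks per rule.

Second, some assumption on the features is necessary. In Example 1, relabel the data so that the only $+1$ tuple is one of the shared tuples. No rule's error rate changes. For $\gamma<1/2$, a guarantee like that of Theorem 4 now requires taking almost all the rules, whereas under the original labels it requires taking almost none. As the example grows, no algorithm that sees only per-rule error rates can meet both requirements.

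## 6 Related work

**Weak supervision** CrowdGame [17] supplies our loss, our rule types and the maximum-accuracy estimate. Snorkel [15] combines rules through a model of their joint behavior with the true label. Other methods optimize over labelings consistent with given error bounds [2,3], solving a program for each dataset. Anthony and Salehzadeh Nobari [1] treat unions of detectors through VC bounds that grow with the number of detectors. Our bounds hold before the data are seen and for any number of rules, at the price of Definition 2.

**Unions of accurate conjunctions** For arbitrary distributions, Juba [13] and Zhang, Mathew and Juba [18] learn high-precision unions of short conjunctions. Their approximation factors are polynomial in the number of possible conjunctions. Theorem 4 concerns a related objective and has no such dependence.

**Sparsification** Building on [10], Lovett, Wu and Zhang [14] approximate a width-$w$ decision list on uniform bits within $\varepsilon$ by $(2+\frac1w\log\frac1\varepsilon)^{O(w)}$ of its rules. For uniform bits and fixed $w$, this already implies an error bound $\tau\,\mathrm{polylog}(1/\tau)$. Their use of random restrictions and of the first satisfied rule is the precedent for Theorem 1(a). For sparse random sets, the pruning lemma of Dinur, Filmus and Harsha [7] controls overlap while retaining a constant fraction of the coverage. Corollary 1 retains a fraction $1-\varepsilon$, allows arbitrary frequencies and bounded dependence, and has the exact leading constant.

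**Maximal functions and other tools** Bounding a union of sets in each of which a given set has density close to one is known as a Solyanik estimate [11]. Theorem 2 is a dimension-free estimate of this kind for conjunctions. Selecting sets by freshness goes back to Córdoba and Fefferman [6]. The proof of Lemma 3(b) follows Talagrand's induction method [16]. The moment calculation for Theorem 4 follows [12], using a weighted version of the branching factor of [7].

## 7 Conclusion and future work

We have determined asymptotically how much accuracy is lost when individually accurate short rules are applied together. Under $K$-dependence, the error rate grows in the worst case by the factor $(1+o(1))(K\ln(1/\tau))^w/w!$, however many rules are used. This gives a cut-off for rule selection, and the underlying overlap bound gives a guarantee on the true loss of a greedy rule generator.

We have not determined $F_{w,K}(\tau)$ exactly for a fixed $\tau$, and we do not know whether the exponent $w+1$ in Theorem 4 is optimal. Real text also contains strongly correlated keywords, so it would be useful to measure how large the certificate of Lemma 1 is in practice.

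## A Proofs

### A.1 Proof of Lemma 1

The tuples labeled by $r_i$ have probability $c_i\delta_i$. The tuples that $r_i$ covers and would mislabel have probability $c_i\tau_i$. Every mistake of the list lies in both sets for some $i$. ∎

### A.2 Proof of Lemma 2

By averaging, the bounds of Definition 2 hold conditionally on any event of positive probability that is determined by the other features. Part (a) follows by the chain rule.

For (b), condition on $r_i$ covering $x$, and reveal the remaining features one at a time. At each step, every literal $\ell$ of the current feature has conditional probability $\pi_\ell\ge p_\ell$. If $\ell$ holds, retain it with probability $p_\ell/\pi_\ell$. Whatever the past, $\ell$ is retained with probability exactly $p_\ell$. The retained set is therefore distributed as $Y^i$, and all its literals hold in $x$. If no earlier rule covers $x$, this set lies in $\mathcal D_i$.

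The same coupling without conditioning proves (c) for $\beta=1$. Discarding literals at random gives the general case. ∎

### A.3 Proof of Lemma 3

Both parts use induction on the number of features and are trivial when there are none. Let $Y'$ and $Y'_\beta$ omit the last feature. On the remaining features, define
$$\mathcal D_0=\{Z:Z\in\mathcal D\},\qquad\mathcal D_\ell=\{Z:Z\cup\{\ell\}\in\mathcal D\},$$
where $\ell$ ranges over the literals of the last feature. These families are closed under subsets, and $\mathcal D_\ell\subseteq\mathcal D_0$. Let $q_0$ and $q_\ell$ be their probabilities under $Y'$. Then $q_\ell\le q_0$ and $q_0\ge q>0$.

Let $U\in[0,1]$ equal $q_\ell/q_0$ with probability $p_\ell$, and $1$ with the remaining probability. Then $q=q_0\,\mathbb EU$.

(a) The induction hypothesis, the inequality $U^\beta\ge U$, and concavity of $u^\beta$ give
$$P(Y_\beta\in\mathcal D)\ge q_0^\beta(1-\beta+\beta\,\mathbb EU^\beta)\ge q_0^\beta(1-\beta+\beta\,\mathbb EU)\ge q_0^\beta(\mathbb EU)^\beta=q^\beta .$$

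(b) We have $\beta\le1$ because $1-\eta\le s$ and $\eta\le e^\eta-1$. Put $\kappa=\eta/s$. Let $h_0$ and $h_\ell$ be the deletion distances of $Y'_\beta$ to $\mathcal D_0$ and $\mathcal D_\ell$.

If the last feature contributes no literal, then $h=h_0$. If it contributes $\ell$, we may keep or delete $\ell$, so $h\le\min\{h_\ell,1+h_0\}$. By induction, the conditional expectation of $e^{\eta h}$ is at most $q_0^{-\kappa}$ in the first case and $\min\{q_\ell^{-\kappa},e^\eta q_0^{-\kappa}\}$ in the second, where $0^{-\kappa}=\infty$. Hence
$$\mathbb E\,e^{\eta h(Y_\beta)}\le q_0^{-\kappa}\bigl(1-\beta+\beta\,\mathbb E\min\{U^{-\kappa},e^\eta\}\bigr).\tag{1}$$
For $0\le u\le1$,
$$\min\{u^{-\kappa},e^\eta\}\le1+\frac{e^\eta-1}{1-\eta}(1-u).$$
Indeed, $\eta^{-\kappa}=e^\eta$, so on $[\eta,1]$ the right side is the chord of the convex function $u^{-\kappa}$. On $[0,\eta]$ it is at least $e^\eta$.

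Since $\beta(e^\eta-1)/(1-\eta)=\kappa$, the bracket in (1) is at most $1+\kappa(1-\mathbb EU)$. By convexity, this is at most $(\mathbb EU)^{-\kappa}$. Thus (1) is at most $q^{-\kappa}$. ∎

### A.4 Proof of Theorem 1

(a) By Lemmas 2(b) and 3(a), the probability that $r_i$ is the first rule contained in $Y_\beta$ is
$$\beta^{|r_i|}p(r_i)\,P(Y^i_\beta\in\mathcal D_i)\ge\beta^wp(r_i)\,\delta_i^\beta .$$
These events are disjoint. By Lemma 2(c), their union has probability at most $\mathrm{Cov}(\mathcal R)$. Finally, $c_i\le K^wp(r_i)$ by Lemma 2(a).

(b) We use the following published result.

**Skew Bollobás theorem** (Frankl [9]) *Let $A_1,\dots,A_m$ and $B_1,\dots,B_m$ be finite sets with $|A_i|\le w$, $|B_i|\le b$ and $A_i\cap B_i=\emptyset$. If $A_j\cap B_i\ne\emptyset$ whenever $j<i$, then $m\le\binom{w+b}{w}$.*

The theorem is usually stated with exact sizes. Padding the sets with new elements gives this form.

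Let $L>1$ and $\eta=L^{-1/3}$. Take $s$ and $\beta$ from Lemma 3(b), and put $b=\lceil(1+\eta)L/s\rceil$. Let $I=\{i:\delta_i\ge e^{-L}\}$, and let $h_i$ be the deletion distance to $\mathcal D_i$. For $i\in I$, Lemmas 2(b) and 3(b) and Markov's inequality give
$$P\bigl(h_i(Y^i_\beta)>b\bigr)\le e^{-\eta b+\eta L/s}\le e^{-\eta^2L/s}.$$
Call $i\in I$ *active* if $r_i\subseteq Y_\beta$ and $h_i(Y^i_\beta)\le b$. The two conditions involve disjoint features, so
$$P(i\text{ is active})\ge\beta^wp(r_i)\bigl(1-e^{-\eta^2L/s}\bigr).$$

Fix an outcome of $Y_\beta$. Each active $i$ has a set $B_i\subseteq Y_\beta\setminus r_i$ of size at most $b$ such that $Y_\beta\setminus B_i$ contains no earlier rule. If $j<i$ is also active, then $r_j\subseteq Y_\beta$, so $r_j$ meets $B_i$. The skew Bollobás theorem, applied to the pairs $(r_i,B_i)$, allows at most $\binom{w+b}{w}$ active indices. There are none unless $Y_\beta$ contains a rule.

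Taking expectations and using Lemma 2(a,c), we get
$$\sum_{i\in I}c_i\le\frac{K^w}{1-e^{-\eta^2L/s}}\cdot\frac{(b+w)^w}{\beta^w\,w!}\,\mathrm{Cov}(\mathcal R).$$
Here $s=\frac13\ln L$. Therefore $\beta=(1+O(\eta))/s$, $b+w=(1+O(\eta))L/s$, and $e^{-\eta^2L/s}=e^{-3L^{1/3}/\ln L}=O(\eta)$. Substitution proves (b). ∎

### A.5 Proof of Theorem 2

**Upper bounds.** Since $\min\{\delta,\tau\}\le\delta^\beta\tau^{1-\beta}$, Lemma 1 and Theorem 1(a) give $F_{w,K}(\tau)\le\tau^{1-\beta}(K/\beta)^w$. Taking $\beta=w/L$ proves the upper bound in (a).

For (b), let $N(u)=\sum_{i:\delta_i\ge e^{-u}}c_i$. By Lemma 1 and Theorem 1(b),
$$\mathrm{Err}(\mathcal R)\le\sum_ic_i\min\{\delta_i,\tau\}=\int_L^\infty N(u)e^{-u}\,du\le\bigl(1+O(L^{-1/3})\bigr)K^w\,\mathrm{Cov}(\mathcal R)\;\tau\sum_{j=0}^w\frac{L^j}{j!}.$$
The last sum is $(1+O(1/L))L^w/w!$.

**Lower bounds.** Take $d$ binary keywords and two topics, with independent keywords within each topic. The first topic has probability $\pi$ and keyword frequency $p$. The second has keyword frequency $Kp\le1$. The literals $x_j=1$ satisfy Definition 2.

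Every set of $w$ keywords is a rule with label $-1$. The true label is $+1$ exactly when the tuple comes from the first topic and contains exactly $w$ keywords. With $A=\pi+(1-\pi)K^w$, each rule has error rate $\pi(1-p)^{d-w}/A$.

Suppose that $\mu=\ln(\pi/(\tau A))$ is positive, and put $p=1-e^{-\mu/(d-w)}$. For large $d$ this is admissible, and every error rate equals $\tau$. As $d\to\infty$,
$$\mathrm{Err}(\mathcal R)=\pi\binom dwp^we^{-\mu}=\tau A\binom dwp^w\longrightarrow\tau A\,\frac{\mu^w}{w!}.\tag{2}$$
Since $\mathrm{Cov}(\mathcal R)\le1$, this limit is a lower bound on $F_{w,K}(\tau)$. The choice $\pi=1$ gives $A=1$ and $\mu=L$, which completes (a). The choice $\pi=1/L$ gives $A=(1-O(1/L))K^w$ and $\mu=L-O(\ln L)$, which completes (b).

**The transition.** If $a>1$, part (a) gives $F_{w,1}(e^{-aw})\le(ae^{1-a})^w\to0$.

If $a<1$, put $t=\lceil w^{2/3}\rceil$ and $\mu=w+t$. Use the same rules on $d$ independent keywords of frequency $\mu/d$. Let the true label be $+1$ exactly when at most $w+2t$ keywords are present. Let $X$ be Poisson with mean $\mu$. As $d\to\infty$, each rule's error rate tends to
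$$P(X\le2t)\le e^{-\mu}(1+\mu)^{2t}=e^{-w+o(w)},$$
which is below $e^{-aw}$ for large $w$. The error of the list tends to $P(|X-\mu|\le t)\ge1-\mu/t^2$, which tends to $1$ with $w$. ∎

### A.6 Proof of Corollary 1

Let $0<\theta\le1/e$. Theorem 1(a) with $\beta=1/\ln(1/\theta)$, for which $\theta^{-\beta}=e$, gives
$$\sum_{i:\delta_i\ge\theta}c_i+\frac1\theta\sum_{i:\delta_i<\theta}c_i\delta_i\le e\,(K\ln(1/\theta))^w\,\mathrm{Cov}(\mathcal R).\tag{3}$$
Keep the rules with $\delta_i\ge\theta$, where $\theta=\varepsilon/\ln^{w+1}(1/\varepsilon)$. The lost coverage is at most $\sum_{\delta_i<\theta}c_i\delta_i$. By (3), this is at most $\varepsilon\,\mathrm{Cov}(\mathcal R)$ for small $\varepsilon$. Since $\ln(1/\theta)\sim\ln(1/\varepsilon)$, Theorem 1(b) gives the stated bound.

For sharpness, use the instance of (2) with $\tau=\varepsilon$, $\pi=1/L$ and $d$ large. A sublist that loses at most $\varepsilon$ coverage still mislabels tuples of probability at least $\mathrm{Err}(\mathcal R)-\varepsilon$. Its error is at most $\varepsilon\sum_{r\in\mathcal R'}c(r)$. Hence $\sum_{r\in\mathcal R'}c(r)\ge(1-o(1))(KL)^w/w!$. ∎

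### A.7 Proof of Theorem 3

Put $\Lambda=\ln(1/\varepsilon)$, $G=e(K\Lambda)^w$ and $\theta=\sqrt{\varepsilon/G}$. If $\theta<\varepsilon$, then $\varepsilon G>1$ and the claim is trivial. Otherwise $\theta^{-1/\Lambda}\le e$. Lemma 1 and Theorem 1(a) with $\beta=1/\Lambda$ then give
$$\mathrm{Err}(\mathcal R)\le\sum_{\delta_i\ge\theta}c_i\tau_i+\sum_{\delta_i<\theta}c_i\delta_i\le\frac\varepsilon\theta+\theta^{1-\beta}(K\Lambda)^w\le\frac\varepsilon\theta+\theta G=2\sqrt{\varepsilon G}.$$

For the second claim, put $\xi=\sqrt{2\varepsilon}<1$. Take two independent keywords with frequencies $1-\xi$ and $1/2$, each defining a rule with label $-1$. Let the true label be $+1$ exactly when the first keyword is absent. Then $\tau_1=0$ and $\tau_2=\delta_2=\xi$. So $\widehat{\mathrm{Err}}=\xi^2/2=\varepsilon$ and $\mathrm{Err}=\xi/2=\sqrt{\varepsilon/2}$. ∎

### A.8 Proof of Theorem 4

Put $\Lambda=\ln(1/\varepsilon)\ge1$ and $\sigma=e^2(3wK\Lambda)^w\varepsilon$. Order $\mathcal R^*$ arbitrarily, and let $\mathcal R'$ consist of its rules of freshness at least $\varepsilon$. By (3),
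$$\mathrm{Cov}(\mathcal R')\ge\mathrm{Cov}(\mathcal R^*)-\sigma,\qquad\varepsilon\sum_{r\in\mathcal R'}c(r)\le\sigma.\tag{4}$$

**The rules of $\mathcal R'$ overlap little.** Fix a subset $S$ of some rule, and let $\beta=1/\Lambda$. Form a random set from $S$ and the part of $Y_\beta$ on the other features. Let $r\in\mathcal R'$ contain $S$. As in A.4(a), the probability that $r$ is the first rule of $\mathcal R^*$ in this set is at least $\beta^{w-|S|}p(r\setminus S)\,\varepsilon^\beta$. These events are disjoint, so
$$\sum_{r\in\mathcal R':\,r\supseteq S}p(r\setminus S)\le e\,\Lambda^{w-|S|}.\tag{5}$$

Let $M$ be the number of rules of $\mathcal R'$ that cover $x$, and let $k=\lceil\Lambda\rceil\le2\Lambda$. Condition on a set $T$ of at most $kw$ literals with $P(T)>0$, and group the rules by $S=r\cap T$. A rule that conflicts with $T$ contributes nothing. Any other rule has conditional probability at most $K^wp(r\setminus S)$, by Lemma 2(a). Thus (5) gives
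$$\mathbb E[M\mid T]\le eK^w\sum_{j=0}^w\binom{kw}j\Lambda^{w-j}\le eK^w(\Lambda+kw)^w\le e(3wK\Lambda)^w .$$
Expand $M^k$ as a sum over sequences of $k$ rules, and condition successively on the literals of the preceding rules. This yields $(\mathbb EM^k)^{1/k}\le e(3wK\Lambda)^w$.

**The set $\mathcal R'$ is cheap.** Let $W$ be the event that $\mathcal R^*$ covers and mislabels the tuple, so $P(W)\le\varepsilon$. All rules have the same label, so Hölder's inequality gives
$$\sum_{r\in\mathcal R'}c(r)\tau(r)=\mathbb E[\mathbf 1_WM]\le\varepsilon^{1-1/k}\,e(3wK\Lambda)^w\le\sigma .$$
With (4) and the assumption on $\bar\tau$, this shows that $\sum_{r\in\mathcal R'}\mathrm{cost}(r)\le3\sigma$.

**The greedy output competes with $\mathcal R'$.** When Algorithm 1 adds a rule, give each newly covered tuple the price $\mathrm{cost}(r)/\mathrm{gain}(r)$, which is below $\rho$. Give the price $\rho$ to the tuples that are never covered. Since $\mathrm{Err}(\mathcal R)\le\sum_{r\in\mathcal R}\mathrm{cost}(r)$, we have $\Phi(\mathcal R)\le(1-\gamma)\,\mathbb E[\text{price}]$.

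Fix $0<t<\rho$. Consider the first moment at which every candidate satisfies $\mathrm{cost}(r)\ge t\cdot\mathrm{gain}(r)$. Such a moment exists, because the condition holds at termination. All earlier prices are below $t$, so every tuple of price above $t$ is still uncovered. Among these tuples, those covered by $\mathcal R'$ have probability at most $\sum_{r\in\mathcal R'}\mathrm{gain}(r)\le3\sigma/t$. As $\rho\le1$,
$$\mathbb E[\text{price}]\le\rho\,(1-\mathrm{Cov}(\mathcal R'))+\int_0^1\min\{1,3\sigma/t\}\,dt\le\rho\,(1-\mathrm{Cov}(\mathcal R'))+\varepsilon+3\sigma\Lambda .$$
By (4), $\Phi(\mathcal R)\le\gamma(1-\mathrm{Cov}(\mathcal R^*))+5\sigma\Lambda$. The theorem follows from $5e^2<37$. ∎
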